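# Delay Robustness of Domain Extension Control Laws for Higher-Dimensional PDEs: Curvature Conditions and Overlapping Extensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The domain extension method stabilizes a reaction-diffusion equation by attaching a simulated region to the plant, so that the two together form a ball or a box. This paper asks whether the method survives a delay in applying the simulated boundary value. We consider a constant positive reaction coefficient and Dirichlet actuation of the whole boundary, with the simulation driven by the flux of the plant. First, for smooth domains, we find an inequality between the principal curvatures under which the loop remains asymptotically, though not exponentially, stable for all small delays. Second, if a smooth domain strictly violates the inequality at one point, or is planar, then every delay produces solutions that exceed every polynomial bound. In three dimensions the inequality says that the principal curvatures are positive, and every smooth nonconvex domain gives infinitely many unstable eigenvalues. The case of equality remains open in dimensions three and higher. Finally, letting the simulated region overlap the plant restores exponential stability under small delays on every bounded Lipschitz domain.

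## 1. Introduction

### 1.1 Domain extension and delay robustness

Backstepping gives explicit boundary controllers for reaction-diffusion equations on intervals [2], boxes [1] and balls [3]. To reach other shapes, Vazquez [1] proposed enclosing the plant in one of these *target domains* and simulating the missing region. The simulation receives the boundary flux of the plant and returns a boundary value, which becomes the control input. Belhadjoudja [4] later showed that the piano-shaped example of [1] can be handled without an extension, and remarked that robust control does not appear straightforward with the method. An output-feedback target-domain design is the subject of the preprint [5], which we have not been able to consult. Our results concern the state-feedback law of [1].

The argument of [1] needs the plant and the simulation to agree on the interface at every instant. A simulation takes time, so it is natural to ask what happens when its output arrives late.

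Small delays can destroy boundary stabilization [6], and backstepping laws for hyperbolic systems have been redesigned for this reason [8]. The general criteria of Logemann, Rebarber and Weiss [7] compare the high-frequency loop gain with one. Across a smooth interface, the loop transfer function of domain extension tends to $-I$, so that comparison is inconclusive. For scalar neutral systems, Bonnet, Fioravanti and Partington [9] resolve this critical case through lower-order terms. Here the lower-order term is an operator on the interface that depends on its shape. Related Dirichlet–Neumann exchanges are studied as numerical schemes in [10, 11].

Our tools come from potential theory. Heat layer potentials are analyzed in [13, 14]. The closest geometric precedent is due to Miyanishi and Rozenblum [15], who related convexity of a surface to the negative eigenvalues of its static Neumann–Poincaré operator. We use their eigenvalue asymptotics, and the corner theorem of Perfekt and Putinar [16]. The static operator does not by itself answer our question: both the general curvature condition and the instability of smooth planar domains come from the dependence on the time frequency. We know of no earlier delay analysis of domain extension.

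### 1.2 Contribution and paper structure

Let $\Gamma$ be the smooth boundary of a bounded domain in $\mathbb R^d$. Write $\kappa_{\min}$ and $\kappa_{\max}$ for its extreme principal curvatures, taken positive on a ball, and $\mathsf H$ for the sum of all $d-1$ of them. The deciding quantity is

$$\mathfrak m=\min_{\Gamma}\ \min\Big\{\mathsf H-\kappa_{\max},\ \mathsf H+\tfrac18\kappa_{\min}\Big\}.\tag{1.1}$$

It involves neither the target domain nor the stabilizing law used there. Section 2 states the standing assumptions and reduces the loop to an equation on $\Gamma$.

First, in Section 3, we prove that $\mathfrak m>0$ gives asymptotic stability for all small delays.

Second, in Section 4, we prove that every delay is destabilizing if $\mathfrak m<0$ or $d=2$, and that no smooth domain retains exponential stability. We also obtain exponential instability for smooth nonconvex domains in $\mathbb R^3$ and for polygons.

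Finally, in Section 5, we give a modified controller with a positive delay margin on every bounded Lipschitz domain. Section 6 collects the conclusions and the open cases.

## 2. Domain Extension with a Delayed Input

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain with boundary $\Gamma$ and outer normal $\nu$. "Smooth" means $C^\infty$. After rescaling time, the plant is

$$u_t=\Delta u+\lambda u\ \text{ in }\Omega,\qquad u=U\ \text{ on }\Gamma,\qquad \lambda>0.\tag{2.1}$$

The target domain $D$ is an open ball or box containing $\overline\Omega$. We assume throughout that $\mathcal K:L^2(D)\to L^2(\partial D)$ is a bounded real operator for which

$$z_t=\Delta z+\lambda z\ \text{ in }D,\qquad z=\mathcal Kz\ \text{ on }\partial D\tag{2.2}$$

is exponentially stable in $L^2(D)$ with rate $c>0$. The backstepping laws of [1, 3] qualify.

The controller simulates $v$ on $D\setminus\overline\Omega$. With $z=u$ in $\Omega$ and $z=v$ outside, it reads

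$$v_t=\Delta v+\lambda v,\qquad \partial_\nu v=\partial_\nu u\ \text{ on }\Gamma,\qquad v=\mathcal Kz\ \text{ on }\partial D,\tag{2.3}$$

$$U(t)=y(t-\tau)+\phi(t),\qquad y=v|_\Gamma .\tag{2.4}$$

All signals vanish for $t<0$. The function $\phi$, supported in $[0,\tau]$, is the initial content of the delay line. For $\tau=0$ this is the coupling of the worked example in [1, Section 5], applied to a fully actuated boundary, and $z$ solves (2.2).

Put $\langle s\rangle=1+|s|$, denote Laplace transforms by hats, and define

$$\|f\|_{m,s}=\|(\langle s\rangle-\Delta_\Gamma)^{m/2}f\|_{L^2(\Gamma)},\qquad \|j\|_m^2=\int_{\mathbb R}\|\hat j(i\omega)\|_{m,i\omega}^2\,d\omega .$$

Let $\mathcal H^m$ be the space with norm $\|\cdot\|_m$. Then $\mathcal H^{1/2}=L^2(\mathbb R;H^{1/2}(\Gamma))\cap H^{1/4}(\mathbb R;L^2(\Gamma))$ is the trace space of finite-energy solutions of the heat equation [13]. Bounded Lipschitz functions of $t$, and indicators of time intervals, are bounded multipliers on it.

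The data are $z_0=(u_0,v_0)\in L^2(D)$ and $\phi\in\mathcal H^{1/2}$. A *solution* is an exponentially bounded $z\in C([0,\infty);L^2(D))$ whose Laplace transform solves the transformed problem weakly for large $\operatorname{Re}s$. We allow complex values; real examples follow by taking real or imaginary parts.

**Definition 1 (Asymptotic Stability).** Let $X(t)=\|z(t)\|_{L^2(D)}+\|\mathbf 1_{(t,t+\tau)}U\|_{1/2}$. The loop is asymptotically stable if there is a constant $C$ such that every solution satisfies $X(t)\le CX(0)$ and $X(t)\to0$ as $t\to\infty$.

### 2.1 Reduction to the Interface

Fix $a\in(0,c)$. Unless stated otherwise, estimates are uniform in $\operatorname{Re}s\ge-a$. We need three standard facts.

The first is the *interior estimate*. Suppose that $(s-\lambda-\Delta)w=f$ in an open set, that $\|w\|_{L^2}$ is polynomially bounded in $s$, and that $f=O(\langle s\rangle^{-\infty})$ in $C^\infty$. Then $w=O(\langle s\rangle^{-\infty})$ locally in $C^\infty$. Indeed, each local energy estimate gains a factor $\langle s\rangle^{-1/2}$, and elliptic regularity supplies the derivatives.

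The second concerns the generator $\mathcal A$ of (2.2); compare [18]. Let $\mathcal Lz$ be the harmonic extension of $\mathcal Kz$. The boundary condition in (2.2) means that $z-\mathcal Lz$ has zero trace. By [17], $\mathcal L$ maps $L^2(D)$ into $H^{1/2}(D)\subset\operatorname{dom}(-\Delta_D)^{1/5}$, where $\Delta_D$ is the Dirichlet Laplacian. The problem

$$(s-\lambda-\Delta)w=f\ \text{ in }D,\qquad w=\mathcal K(w+p)\ \text{ on }\partial D$$

is equivalent to $w=(s-\lambda-\Delta_D)^{-1}f+E(s)(w+p)$, where $E(s)=-\Delta_D(s-\lambda-\Delta_D)^{-1}\mathcal L$. For large $s$ with $|\arg s|\le3\pi/4$ we have $\|E(s)\|=O(|s|^{-1/5})$. Hence

$$w=(s-\mathcal A)^{-1}f+Q(s)p,\qquad \|(s-\mathcal A)^{-1}\|\le C\langle s\rangle^{-1},\quad \|Q(s)\|\le C\langle s\rangle^{-1/5}.\tag{2.5}$$

The identity $Q(s)=Q(s_1)+(s_1-s)(s-\mathcal A)^{-1}Q(s_1)$ extends this solution formula to $\operatorname{Re}s>-c$. By contour deformation, $Q$ is the Laplace transform of a kernel whose norm is integrable against $e^{at}$.

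The third concerns the trace $y_0(t)=(e^{t\mathcal A}z_0)|_\Gamma$. After a spatial cutoff, $e^{at}e^{t\mathcal A}z_0$ solves a heat equation with source in $L^2(0,\infty;H^{-1})$. The trace theorem gives

$$\|e^{at}y_0\|_{1/2}\le C\|z_0\|_{L^2}.\tag{2.6}$$

A delay opens a jump $j=U-y$ across $\Gamma$. For $j\in H^{1/2}(\Gamma)$, let $Z(s)j=(u,v)$ solve $(s-\lambda-\Delta)z=0$ off $\Gamma$, with $u-v=j$ and $\partial_\nu u=\partial_\nu v$ on $\Gamma$, and $z=\mathcal Kz$ on $\partial D$. There is at most one solution, since $s$ lies in the resolvent set of $\mathcal A$. Define $\mathcal N(s)$ by

$$u|_\Gamma=(\mathcal N(s)+\tfrac12)j,\qquad v|_\Gamma=(\mathcal N(s)-\tfrac12)j .$$

To construct $Z$, let $G_t$ be the heat kernel of $\mathbb R^d$, take $\theta\in C_c^\infty(\mathbb R)$ equal to one near zero, and set

$$\Phi_s=\int_0^\infty\theta(t)e^{(\lambda-s)t}G_t\,dt,\qquad \mathcal D_sj=\Phi_s*\operatorname{div}(j\nu\,dS).$$

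Let $N_sj$ be the mean of the two traces of the double layer potential $\mathcal D_sj$.

**Proposition 1 (Response to a Jump).** *The operator $Z(s)$ exists and is holomorphic for $\operatorname{Re}s>-c$. In the time domain it defines a causal map $j\mapsto z_j$. For $a'\le a$ and $e^{a't}j\in\mathcal H^{1/2}$,*

$$e^{a't}z_j\in C_0(\mathbb R;L^2(D)),\qquad \sup_t e^{a't}\|z_j(t)\|_{L^2}\le C\|e^{a't}j\|_{1/2}.\tag{2.7}$$

*Moreover $\mathcal N(s)=N_s+\mathcal R(s)$, with $\mathcal R(s)$ compact on $H^{1/2}(\Gamma)$. If $\Gamma$ is smooth, then for every $m$,*

$$\|\mathcal R(s)\|_{H^{-1/2}\to H^m}=O(\langle s\rangle^{-\infty}).\tag{2.8}$$

*Proof.* Integration by parts in $t$ gives $(s-\lambda-\Delta)\Phi_s=\delta_0+r_s$. Both $r_s$ and, away from the origin, $\Phi_s$ are $O(\langle s\rangle^{-\infty})$ in $C^\infty$. The spatial Fourier transform of $\Phi_s$ is $O((\langle s\rangle+|\xi|^2)^{-1})$.

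Lift $j$ to $J\in H^1(\Omega)$ with $\|\nabla J\|_{L^2}+\langle s\rangle^{1/2}\|J\|_{L^2}\le C\|j\|_{1/2,s}$. Since $j\nu\,dS=\mathbf 1_\Omega\nabla J-\nabla(\mathbf 1_\Omega J)$,

$$\mathcal D_sj=\mathbf 1_\Omega J+\Phi_s*\big(\operatorname{div}(\mathbf 1_\Omega\nabla J)-(s-\lambda)\mathbf 1_\Omega J\big)+r_s*(\mathbf 1_\Omega J).$$

Thus $\mathcal D_sj$ has jump $j$, and its $H^1$ norm on either side of $\Gamma$ is at most $C\|j\|_{1/2,s}$. Its flux is continuous, because its source contains no single layer.

Take $\chi\in C_c^\infty(D)$ equal to one near $\overline\Omega$, and put $p=\chi\mathcal D_sj$. The function $f=(s-\lambda-\Delta)p$, computed off $\Gamma$, is smooth in $D$ and rapidly decreasing in $s$. By (2.5),

$$Z(s)j=p+w,\qquad w=-(s-\mathcal A)^{-1}f+Q(s)p,\qquad \mathcal R(s)j=w|_\Gamma .$$

The function $w$ is smooth near $\Gamma$, which gives compactness. For smooth $\Gamma$, the norm of $\operatorname{div}(j\nu\,dS)$ in $H^{-2}(\mathbb R^d)$ is at most $C\|j\|_{H^{-1/2}}$. The $L^2$ norms of $p$ and $w$ obey the same bound, and the interior estimate gives (2.8).

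In the time domain, $e^{a't}p$ lies in $L^2(\mathbb R;H^1)$ on each side of $\Gamma$. By the equation, it also lies in $H^1(\mathbb R;H^{-1})$. This intersection embeds in $C_0(\mathbb R;L^2)$, because a Lipschitz domain has a common extension operator for $H^1$ and $H^{-1}$ [19]. The two convolutions defining $w$ then give (2.7). Causality follows from the Paley–Wiener theorem. ∎

By superposition, $z=e^{t\mathcal A}z_0+z_j$ and

$$U=y_0+(\mathcal N+\tfrac12)j,\qquad y=y_0+(\mathcal N-\tfrac12)j .\tag{2.9}$$

Substituting in (2.4), the whole closed loop becomes

$$(1-e^{-s\tau})M(s)\hat j=\hat g,\qquad g=\phi-y_0+y_0(\cdot-\tau),\tag{2.10}$$

where

$$M(s)=\zeta(s)+\mathcal N(s),\qquad \zeta(s)=\tfrac12\coth\tfrac{s\tau}2 .$$

The real part of $\zeta(s)$ has the sign of $\operatorname{Re}s$, and $\zeta$ vanishes at the odd multiples of $i\pi/\tau$. Near those points, stability depends on the sign of $\mathcal N$.

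### 2.2 The Role of Curvature

Let $\mathrm{II}$ be the second fundamental form of $\Gamma$. Let $N_\circ$ be the Neumann–Poincaré operator, defined like $N_s$ with the fundamental solution of $-\Delta$ in place of $\Phi_s$. We use pseudodifferential operators with parameter [20, §9]. Order $k$ means that local symbols $q$ satisfy $|\partial_x^\beta\partial_\xi^\alpha q|\le C_{\alpha\beta}(\langle s\rangle+|\xi|^2)^{(k-|\alpha|)/2}$.

**Proposition 2 (Symbol of the Interface Operator).** *Let $\Gamma$ be smooth. Then $N_s$ has order $-1$ and principal symbol*

$$n(x,\xi,s)=\frac{\mathsf H(x)}{4\rho}-\frac{\mathrm{II}_x(\xi,\xi)}{4\rho^3},\qquad \rho=\sqrt{s+|\xi|^2}.\tag{2.11}$$

*The derivative $\partial_sN_s$ has order $-3$ and principal symbol $\partial_sn$. For bounded $s$, the operator $N_s-N_\circ$ has order $-3$. For $d=2$ and bounded $s$, the operator $N_s$ itself has order $-3$ and principal symbol*

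$$\frac{(s-\lambda)\kappa(x)}{4|\xi|^3},\tag{2.12}$$

*where $\kappa$ is the curvature.*

*Proof.* We use the usual heat kernel expansion, as in [21]. The kernel of $N_s$ is

$$\int_0^\infty\theta(t)e^{-st}\Big[e^{\lambda t}\,\frac{(x'-x)\cdot\nu(x')}{2t}\,G_t(x-x')\Big]dt .$$

Off the diagonal it is smooth and rapidly decreasing in $s$. Near the diagonal, put $x'=x+\sqrt t\,w$ in a chart. After a cutoff, the bracket times $dS(x')$ equals $t^{-1/2}k(\sqrt t,x,w)\,dw$, where $k$ is smooth in $(\sqrt t,x)$ and Schwartz in $w$.

We have $(x'-x)\cdot\nu(x')=\frac t2\mathrm{II}_x(w,w)+O(t^{3/2}|w|^3)$. In coordinates orthonormal at $x$, therefore,

$$k(0,x,w)=\tfrac14(4\pi)^{-d/2}\,\mathrm{II}_x(w,w)\,e^{-|w|^2/4}.$$

The contribution of this term to the symbol is

$$\int_0^\infty\theta(t)e^{-t\rho^2}(4\pi t)^{-1/2}\Big(\frac{\mathsf H}2-t\,\mathrm{II}_x(\xi,\xi)\Big)dt .$$

For large $|\rho|$ this equals (2.11), up to a rapidly decreasing error.

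The $l$th Taylor coefficient of $k$ in $\sqrt t$ is a polynomial in $w$ times the same Gaussian. It contributes a finite combination of terms $\xi^\alpha\rho^{-1-l-|\alpha|}$, which have order $-1-l$. The remainder after $2\ell$ terms is $O((1+|\xi|)^{-2\ell})$ directly, and $O(\langle s\rangle^{-\ell})$ after $\ell$ integrations by parts in $t$. The same holds for its derivatives. This proves the first assertion.

Differentiation in $s$ inserts a factor $-t$ and lowers the order by two. Since $-\Delta\Phi_\lambda-\delta_0$ is smooth, $N_\lambda-N_\circ$ is smoothing. Integrating $\partial_sN_s$ from $\lambda$ to $s$ gives the order of $N_s-N_\circ$. In the plane, $N_\circ$ has a smooth kernel, and $\partial_sn=\kappa/(4|\xi|^3)+O(|\xi|^{-5})$ for bounded $s$. This gives (2.12). ∎

In particular, for smooth $\Gamma$, the operator in (2.10) tends to $\frac12I$ in the norm induced by $\|\cdot\|_{1/2,s}$ as $\operatorname{Re}s\to\infty$. By (2.6) and (2.7), the delayed loop has a unique solution for every $\tau>0$, depending continuously on the data.

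### 2.3 Example: Concentric Disks

Let $\Omega$ be the unit disk, $D$ a concentric disk, and $\mathcal K$ rotation invariant. By (2.8) and (2.12), $\mathcal N(s)$ multiplies the $k$th angular mode by $(s-\lambda)/(4k^3)+O(k^{-4})$. Near $i\pi/\tau$ we have $\zeta(s)\sim\frac\tau4(s-i\pi/\tau)$. For fixed $\tau$, Rouché's theorem gives closed-loop eigenvalues

$$s_k=\frac{i\pi}\tau+\frac{\lambda-i\pi/\tau}{\tau k^3}+O(k^{-4}),\qquad k\to\infty .$$

All but finitely many of them are unstable, even when $\lambda$ is so small that the uncontrolled plant is stable.

## 3. Stability under a Curvature Condition

We now determine when (2.11) has positive real part. For $\operatorname{Re}s\ge0$, write $s+|\xi|^2=re^{i\vartheta}$ with $|\vartheta|\le\pi/2$. Write also $\mathrm{II}(\xi,\xi)=\kappa|\xi|^2$, so that $\kappa\in[\kappa_{\min},\kappa_{\max}]$. Since $\cos\frac{3\vartheta}2=(2\cos\vartheta-1)\cos\frac\vartheta2$,

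$$\operatorname{Re}n=\frac{\cos(\vartheta/2)}{4\sqrt r}\,(\mathsf H-\gamma\kappa),\qquad \gamma=\frac{|\xi|^2}{r}(2\cos\vartheta-1).\tag{3.1}$$

Here $|\xi|^2/r\le\cos\vartheta$, with equality for imaginary $s$. The range of $x(2x-1)$ on $[0,1]$ is $[-\frac18,1]$. Thus $\gamma\in[-\frac18,1]$, and for $s=i$, $\xi\ne0$, it takes every value in $[-\frac18,1)$. The infimum of $\mathsf H-\gamma\kappa$ is therefore exactly the number $\mathfrak m$ of (1.1).

**Theorem 3 (Stability with Small Delays).** *Let $\Gamma$ be smooth with $\mathfrak m>0$. There is $\tau_0>0$ such that the loop (2.1), (2.3), (2.4) is asymptotically stable for every $\tau\in(0,\tau_0]$.*

*Proof.* We first bound the jump with a loss of one derivative. An energy argument then gives a bound without loss on each time window, and a density argument gives convergence.

**Step 1 (Frequency-domain estimates).** By (3.1), Gårding's inequality with parameter, and (2.8), there is $b>0$ such that

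$$\operatorname{Re}\langle\mathcal N(s)f,f\rangle_{m,s}\ge2b\|f\|_{m-1/2,s}^2-C\|f\|_{m-1,s}^2\tag{3.2}$$

for $m\in\{0,\frac12,1\}$ and $\operatorname{Re}s\ge0$. The last term can be absorbed when $|s|\ge R_0$, with $R_0$ independent of $\tau$. For such $s$ with $\operatorname{Re}s>0$,

$$\operatorname{Re}\langle M(s)f,f\rangle_{m,s}\ge\operatorname{Re}\zeta(s)\,\|f\|_{m,s}^2+b\|f\|_{m-1/2,s}^2 .\tag{3.3}$$

Let $C_0$ bound $\mathcal N(s)-\frac12$ in the norms $\|\cdot\|_{\pm1/2,s}$, and set $\tau_0=1/(2C_0R_0)$. The operator in (2.10) is

$$M_1(s)=(1-e^{-s\tau})M(s)=I+(1-e^{-s\tau})(\mathcal N(s)-\tfrac12).$$

Where $|1-e^{-s\tau}|\le1/(2C_0)$, a Neumann series inverts it. At all other points with $\operatorname{Re}s>0$ we have $|s|>R_0$, and (3.3) inverts it. In both cases,

$$\|M_1(s)^{-1}f\|_{m-1/2,s}\le C\|f\|_{m+1/2,s},\qquad m=0,1 .$$

On $\operatorname{Re}s\ge\varepsilon>0$ we have $\operatorname{Re}\zeta\ge\frac12\tanh(\varepsilon\tau/2)$, so there $M_1^{-1}$ is also bounded in $\|\cdot\|_{1/2,s}$. The Paley–Wiener theorem yields

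$$\|j\|_{-1/2}\le C\|g\|_{1/2},\qquad \|j\|_{1/2}\le C\|g\|_{3/2},\qquad e^{-\varepsilon t}j\in\mathcal H^{1/2}\ \text{ for all }\varepsilon>0.\tag{3.4}$$

The middle estimate applies when $g\in\mathcal H^{3/2}$. By (2.6), $\|g\|_{1/2}\le CX_0$, where $X_0=X(0)$.

**Step 2 (Energy in a moving window).** Constants may now depend on $\tau$. Put

$$\psi_T(t)=\operatorname{sech}(a(t-T)),\qquad Y(T)=\|\psi_Ty\|_{1/2}.$$

By (3.4), $Y$ is locally bounded and decays exponentially as $T\to-\infty$. Ratios of nearby windows are bounded and Lipschitz, so $Y(T')\le CY(T)$ for $|T-T'|\le\tau$.

By (2.9), $U-y=j$ and $U+y=2\mathcal Nj+2y_0$. Hence

$$\|\psi_TU\|_{1/2}^2-Y(T)^2=2\operatorname{Re}\langle\psi_T\mathcal Nj+\psi_Ty_0,\ \psi_Tj\rangle_{1/2}.$$

Commute $\psi_T$ with $\mathcal N$ and apply (3.2) with $m=\frac12$. The right side is at least $-\beta(T)-2\|\psi_Ty_0\|_{1/2}\|\psi_Tj\|_{1/2}$, where

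$$\beta(T)=C\|\psi_Tj\|_{-1/2}^2+\|[\psi_T,\mathcal N]j\|_{3/2}^2 .$$

We claim that

$$\int_{\mathbb R}\beta(T)\,dT\le C\|j\|_{-1/2}^2\le CX_0^2.\tag{3.5}$$

The transform of the commutator at $i\omega$ is

$$\frac1{2\pi}\int e^{-iT\eta}\,\hat\psi_0(i\eta)\,\big(\mathcal N(i\omega-i\eta)-\mathcal N(i\omega)\big)\,\hat j(i\omega-i\eta)\,d\eta .$$

By Proposition 2, and Cauchy's estimate applied to (2.8), $\partial_s\mathcal N$ gains at least two derivatives in the norms $\|\cdot\|_{m,s}$ starting from $m=-\frac12$. Therefore

$$\|(\mathcal N(i\omega-i\eta)-\mathcal N(i\omega))f\|_{3/2,i\omega}\le C\langle\eta\rangle^2\|f\|_{-1/2,i\omega-i\eta}.$$

Plancherel's theorem in $T$ and the rapid decay of $\hat\psi_0$ bound the commutator part of (3.5). The other part is treated in the same way. The second inequality in (3.5) is (3.4).

Next, (2.4) gives $\psi_TU=(\psi_{T-\tau}y)(\cdot-\tau)+\psi_T\phi$, and translations preserve the norm. By (2.6), $\|\psi_T\phi\|_{1/2}+\|\psi_Ty_0\|_{1/2}\le CX_0e^{-a|T|}$. Consequently

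$$Y(T)^2-Y(T-\tau)^2\le\beta(T)+CX_0e^{-a|T|}\big(Y(T)+X_0\big).$$

Integrating over $T\le T_1$, we obtain

$$C^{-1}Y(T_1)^2\le\int_{T_1-\tau}^{T_1}Y(T)^2\,dT\le CX_0^2+CX_0\sup_{T\le T_1}Y(T).$$

It follows that $\sup Y\le CX_0$, and then $\|\psi_TU\|_{1/2}+\|\psi_Tj\|_{1/2}\le CX_0$. By causality and (2.7),

$$\|z_j(T)\|_{L^2}\le C\|e^{a(t-T)}\mathbf 1_{t<T}\,j\|_{1/2}\le C\|\psi_Tj\|_{1/2}.$$

Thus $X(T)\le CX_0$.

**Step 3 (Convergence).** Take $z_0\in C_c^\infty(D\setminus\Gamma)$ and $\phi\in C_c^\infty((0,\tau)\times\Gamma)$. The interior estimate shows that $\hat y_0$ is rapidly decreasing in $C^\infty(\Gamma)$, so $g\in\mathcal H^{3/2}$. By (3.4), both $j$ and $U$ lie in $\mathcal H^{1/2}$. Then (2.7) with $a'=0$ gives $X(t)\to0$. These data are dense, and Step 2 extends the conclusion to all data. ∎

For $d=3$ we have $\mathsf H-\kappa_{\max}=\kappa_{\min}$. Thus $\mathfrak m>0$ means that both principal curvatures are everywhere positive, and $\mathfrak m<0$ means that $\Omega$ is not convex.

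For $3\le d\le11$, positivity of the first entry in (1.1) implies that of the second. This is clear if $\kappa_{\min}\ge0$. Otherwise, $0<\mathsf H-\kappa_{\max}\le\kappa_{\min}+(d-3)\kappa_{\max}$ gives $\mathsf H>\kappa_{\max}>|\kappa_{\min}|/8$. The implication fails for $d=12$, at a point with curvatures $(-1,\kappa,\dots,\kappa)$ and $\frac19<\kappa<\frac9{80}$.

## 4. Instability for Every Delay

Since $\mathcal N(s)$ need not be normal, a symbol of the wrong sign does not immediately produce an eigenvalue. We show instead that a growth bound on the plant forces a bound on $M^{-1}$, and that wave packets contradict this bound. We say that the controller *starts at rest* if $v_0=0$ and $\phi=0$.

**Proposition 4 (From Growth Bounds to Invertibility).** *Let $\Gamma$ be smooth, $\tau>0$ and $-a\le\omega\le0$. Suppose that, with the controller starting at rest, $e^{-\omega t}\|u(t)\|_{L^2}$ is polynomially bounded for each $u_0\in L^2(\Omega)$. Then there are $k$ and $R_1$ such that $M(s)$ is invertible on $H^{-1/2}(\Gamma)$, with*

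$$\|M(s)^{-1}\|_{H^{3/2}\to H^{-1/2}}\le C\Big(\frac{|s|}{\operatorname{Re}s-\omega}\Big)^k,\tag{4.1}$$

*whenever $\omega<\operatorname{Re}s\le1$, $|s|\ge R_1$ and $e^{s\tau}\ne\pm1$.*

*Proof.* Baire's theorem gives one bound $\|u(t)\|\le C(1+t)^{k_0}e^{\omega t}\|u_0\|$ for all $u_0$. Thus $\hat u$ is holomorphic for $\operatorname{Re}s>\omega$, where it satisfies $\Delta\hat u=(s-\lambda)\hat u-u_0$.

An $L^2$ function whose Laplacian is in $L^2$ has a trace in $H^{-1/2}$. Hence $\hat j=(1-e^{s\tau})\hat U$ is holomorphic with values in $H^{-1/2}$, and its norm is bounded by $\|u_0\|$ times an expression of the form (4.1). By analytic continuation of (2.10),

$$M(s)\hat j=-\hat y_0 .$$

We show that $\hat y_0(s)$ can be prescribed. For $f\in H^{3/2}(\Gamma)$, take a bounded linear lifting $J\in H^2(\Omega)$ with trace $f$ and zero normal derivative. Set $u_0=(s-\lambda-\Delta)J$ in $\Omega$, and extend both functions by zero. Checking the equation, the jumps and the condition on $\partial D$ gives

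$$(s-\mathcal A)^{-1}u_0=J-Z(s)f+Q(s)J .$$

Taking exterior traces,

$$\hat y_0=\tfrac12f-\mathcal N(s)f+(Q(s)J)|_\Gamma .$$

As $|s|\to\infty$, the last two terms are $o(1)\|f\|_{H^{3/2}}$ in $H^{3/2}$, by Propositions 1 and 2 and the interior estimate. So for large $|s|$, every $\hat y_0\in H^{3/2}$ arises from some $u_0$ with $\|u_0\|\le C|s|\,\|\hat y_0\|_{H^{3/2}}$.

It follows that $M(s)$ has dense range in $H^{-1/2}$. It is a nonzero scalar plus a compact operator, so it is invertible. The preceding bounds give (4.1). ∎

**Theorem 5 (Instability on Smooth Domains).** *Let $\Gamma$ be smooth and $\tau>0$ arbitrary, and let the controller start at rest.*

*(a) There is no $\omega<0$ such that $\|u(t)\|_{L^2}=O(e^{\omega t})$ for every $u_0\in L^2(\Omega)$.*

*(b) If $\mathfrak m<0$, or if $d=2$, there is $u_0\in L^2(\Omega)$ such that*

$$\limsup_{t\to\infty}\,t^{-k}\|u(t)\|_{L^2(\Omega)}=\infty\qquad\text{for every }k .$$

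*Proof.* Suppose otherwise. Then (4.1) holds, with some $\omega<0$ in case (a) and with $\omega=0$ in case (b).

**Step 1 (Choice of frequencies).** For a sequence $h\to0$ we choose a zero $s_h$ of $\zeta$ and a scale $\delta$. We also fix a point $x_0\in\Gamma$, a covector $\xi_0\ne0$ and a complex number $\sigma_0$.

For (a), and for (b) with $\mathfrak m<0$, let $h^{-2}\tau/\pi$ run through the positive odd integers and put

$$s_h=ih^{-2},\qquad\delta=h,\qquad\sigma_0=-n(x_0,\xi_0,i).$$

In (a), take a point $x_0$ where $\Gamma$ touches an enclosing sphere. All curvatures are positive there, so $\operatorname{Re}\sigma_0<0$ by (3.1). In (b), formula (3.1) allows a choice with $\operatorname{Re}\sigma_0>0$.

For (b) with $d=2$, fix an odd multiple $s_*$ of $i\pi/\tau$ with $|s_*|>R_1$. Take $\kappa(x_0)>0$ and $|\xi_0|=1$, and put

$$s_h=s_*,\qquad\delta=h^3,\qquad\sigma_0=\tfrac14(\lambda-s_*)\kappa(x_0).$$

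Again $\operatorname{Re}\sigma_0>0$, because $\lambda>0$.

In all cases let $s=s_h+4\delta\sigma/\tau$, with $\sigma$ in the disk $|\sigma-\sigma_0|\le\frac12|\operatorname{Re}\sigma_0|$. For small $h$, the inverse $M(s)^{-1}$ is holomorphic on this disk, and the bound (4.1) is $O(h^{-k_1})$ for a fixed $k_1$. Since $\zeta(s)=\frac12\tanh(2\delta\sigma)$,

$$\delta^{-1}M(s)=(\sigma-\sigma_0)+W,\qquad W=\sigma_0+\delta^{-1}N_s+\delta^{-1}\mathcal R(s)+O(\delta^2)I .\tag{4.2}$$

**Step 2 (Wave packets).** In a chart at $x_0$, call a *packet* any family

$$f_h(x)=h^{-(d-1)/4}e^{ix\cdot\xi_0/h}\,\varphi_h\big((x-x_0)/\sqrt h\big)$$

with $\varphi_h$ bounded in $C_c^\infty$. A packet is $O(h^{-m})$ in $H^m$ for every real $m$.

Let $q$ be the symbol of the $L^2$ adjoint $\delta^{-1}N_s^*$. Its action on a packet has the standard asymptotic expansion

$$e^{ix\cdot\xi_0/h}\sum_\alpha\frac1{\alpha!}\,\partial_\xi^\alpha q(x,\xi_0/h)\,(-i\partial_x)^\alpha\big(e^{-ix\cdot\xi_0/h}f_h\big).$$

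By Proposition 2, the term of index $\alpha$ is $h^{|\alpha|/2}$ times a packet. By (2.11) or (2.12),

$$q(x,\xi_0/h)=-\overline{\sigma_0}+O(|x-x_0|+h).$$

By duality in (2.8), $\mathcal R(s)^*$ sends packets to $O(h^\infty)$ in $H^{1/2}$. Therefore $W^*$ sends a packet to $h^{1/2}$ times a packet, up to an error of any prescribed order in $H^{1/2}$. Since $W^*=O(\delta^{-1})$ on $H^{1/2}$, this can be iterated. For each fixed $l$, uniformly in $\sigma$,

$$\|(W^*)^lf_h\|_{L^2}=O(h^{l/2}),\qquad \|(W^*)^lf_h\|_{H^{1/2}}=O(h^{(l-1)/2}).\tag{4.3}$$

**Step 3 (Contradiction).** Take a packet with $\|f_h\|_{L^2}=1$. The function

$$F(\sigma)=(\sigma-\sigma_0)\,\langle\delta M(s)^{-1}f_h,f_h\rangle$$

is holomorphic on the disk and vanishes at its center. On the boundary circle, iterating (4.2) gives, for every $\ell$,

$$F(\sigma)=\sum_{l=0}^{\ell-1}\frac{\langle f_h,(-W^*)^lf_h\rangle}{(\sigma-\sigma_0)^l}+\frac{\langle\delta M(s)^{-1}f_h,(-W^*)^\ell f_h\rangle}{(\sigma-\sigma_0)^{\ell-1}} .$$

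By (4.1) and (4.3), this is $1+O(h^{1/2})+O(h^{\ell/2-k_1-2})$. For $\ell>2k_1+4$ and small $h$, this contradicts the mean value property. ∎

### 4.1 Nonconvex Domains in Three Dimensions

In three dimensions we can find exponentially growing modes. We use the following result of Miyanishi and Rozenblum [15, Theorem 1.1 and Corollary 1.3]. If a smooth boundary in $\mathbb R^3$ has a negative principal curvature at some point, in our sign convention, then the number of eigenvalues of $N_\circ$ below $-1/R$ is asymptotic to $A_-R^2$, with $A_->0$. Recall also that $N_\circ$ is self-adjoint for an equivalent inner product on $H^{1/2}(\Gamma)$, by Plemelj's symmetrization.

**Theorem 6 (Unstable Eigenvalues).** *Let $\Omega\subset\mathbb R^3$ be smooth and not convex, and let $\tau>0$. There is a sequence $s_k\to i\pi/\tau$ with $\operatorname{Re}s_k>0$ for which the loop has solutions $e^{s_kt}(u_k,v_k)$ with $u_k\ne0$.*

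*Proof.* If $M(s)j=0$ with $j\ne0$, then $e^{st}Z(s)j$ is a solution for a suitable $\phi$. The trace of its plant part at $t=0$ is $(\frac12-\zeta)j\ne0$. It is therefore enough to rule out that $M(s)$ is invertible at every $s$ near $i\pi/\tau$ with $\operatorname{Re}s>0$. Assume that it is. We use a perturbation determinant, in the tradition of [22].

**Step 1 (The determinant).** Near $i\pi/\tau$, take $\sigma=1/\zeta(s)$ as the variable, with $|\sigma|>r_0$. By Propositions 1 and 2, $B=\mathcal N(s)-N_\circ$ is holomorphic and uniformly bounded from $H^{1/2}$ to $H^{7/2}$. Its $k$th singular value on $H^{1/2}$ is thus $O(k^{-3/2})$. Define

$$\Theta(\sigma)=\det\big(I+\sigma B(I+\sigma N_\circ)^{-1}\big).$$

Self-adjointness gives $\|(I+\sigma N_\circ)^{-1}\|\le|\sigma|/|\operatorname{Im}\sigma|$. Since $\sum_k\log(1+Ak^{-3/2})\le CA^{2/3}$,

$$\log|\Theta(\sigma)|\le C|\sigma|^{4/3}|\operatorname{Im}\sigma|^{-2/3}.\tag{4.4}$$

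By assumption, $1/\Theta=\det(I-BM^{-1})$ is holomorphic for $\operatorname{Re}\sigma>0$, $|\sigma|>r_0$. It vanishes exactly where $I+\sigma N_\circ$ has a kernel, to order at least the dimension of that kernel. Its zeros are therefore real, and at least $(3A_-+o(1))R^2$ of them lie in $[R,2R]$.

**Step 2 (A lower bound).** In each half-plane $\pm\operatorname{Im}\sigma\ge2r_0$, the function $\Theta$ is holomorphic and not identically zero, with $\log|\Theta|\le C|\sigma|^{4/3}$. Carleman's formula [23] gives

$$\int_0^\pi\big|\log|\Theta(\pm2ir_0+Re^{\pm i\vartheta})|\big|\,\sin\vartheta\,d\vartheta\le CR^{4/3}.$$

Set $V(\sigma)=R^{-4/3}\log|\Theta(R\sigma)|$. Taking $\vartheta\in[\pi/6,\pi/3]$, we find a point in each of the two right quadrants where $V\ge-C$. These points stay in fixed compact subsets of $\{\operatorname{Re}\sigma>\frac14,\ \operatorname{Im}\sigma\ne0\}$.

For large $R$, the function $V$ is harmonic on that set. By (4.4), $V\le C|\operatorname{Im}\sigma|^{-2/3}$ there for $|\sigma|\le10$. Apply Harnack's inequality along a chain of disks approaching the real axis. Each halving of $|\operatorname{Im}\sigma|$ costs a fixed factor, so

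$$|V(\sigma)|\le C|\operatorname{Im}\sigma|^{-2\ell}\qquad\text{for }\ \tfrac12\le\operatorname{Re}\sigma\le3,\quad 0<|\operatorname{Im}\sigma|\le1,\tag{4.5}$$

with $C$ and the integer $\ell$ independent of $R$.

**Step 3 (Counting zeros).** Take $0\le\psi\in C_c^\infty(\frac12,3)$ equal to one on $[1,2]$, and $\chi\in C_c^\infty(-1,1)$ equal to one near zero. Put

$$\Psi(x+i\eta)=\chi(\eta)\sum_{l=0}^{\ell}(-1)^l\psi^{(2l)}(x)\frac{\eta^{2l}}{(2l)!}.$$

Then $\Psi=\psi$ on the real axis and $\Delta\Psi=O(|\eta|^{2\ell})$. Summing over the zeros $\sigma_k$ of $1/\Theta$ and using (4.5),

$$2\pi R^{-4/3}\sum_k\psi(\sigma_k/R)=-\iint V\,\Delta\Psi\,dx\,d\eta=O(1).$$

Hence $[R,2R]$ contains $O(R^{4/3})$ zeros, contradicting Step 1. ∎

### 4.2 Polygonal Domains

Let $\Omega\subset\mathbb R^2$ be a simple polygon with interior angles $\vartheta_i$, and put $\mu=\max_i|1-\vartheta_i/\pi|$. Perfekt and Putinar [16] proved that the essential spectrum of $N_\circ$ on $H^{1/2}(\Gamma)$ is $[-\mu/2,\mu/2]$, in our normalization.

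**Proposition 7 (Growth Caused by Corners).** *For such a polygon and any $\tau>0$, there are data with $z_0=0$ for which no solution satisfies $e^{-\omega t}u\in L^2(0,\infty;H^1(\Omega))$ with*

$$\omega<\omega_*=\frac1\tau\log\frac{1+\mu}{1-\mu}.$$

*Proof.* Convolution with the difference between $\Phi_s$ and the fundamental solution of $-\Delta$ gains four derivatives locally. The two double layer potentials therefore differ by an $H^2_{\rm loc}$ function, and $\mathcal N(s)-N_\circ$ is compact on $H^{1/2}$.

At $s_1=\omega_*+i\pi/\tau$ we have $\zeta(s_1)=\mu/2$. So $M(s_1)$ is not Fredholm, but it is a limit of Fredholm operators. By stability of the semi-Fredholm index, it is not onto.

Take $f$ outside its range, and $\phi(t)=e^{s_1t}\beta(t)f$ with $\beta\in C_c^\infty(0,\tau)$ and $\int\beta=1$. Suppose a solution satisfied the stated bound, where we may take $\omega\ge0$. Then $\hat j=\hat U-e^{s\tau}(\hat U-\hat\phi)$ would be holomorphic in $H^{1/2}$ for $\operatorname{Re}s>\omega$. Continuing (2.10) to $s_1$ would place $f$ in the range of $M(s_1)$. ∎

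For a square plant inside a disk, $\omega_*=(\log3)/\tau$. Shortening the delay makes this lower bound on the growth rate larger.

## 5. Overlapping Domain Extension for Irregular Domains

The instabilities above arise because the simulation reads and writes on the same surface. We separate the two surfaces, borrowing the idea of overlap from Schwarz waveform relaxation [12].

Choose a smooth open set $\Omega_0$ with $\overline{\Omega_0}\subset\Omega$ such that the collar $\Sigma=\Omega\setminus\overline{\Omega_0}$ has first Dirichlet eigenvalue at least $\lambda+c$. By the Faber–Krahn inequality, any collar of sufficiently small volume will do. Take $\chi_0\in C_c^\infty(\Omega)$ equal to one near $\overline{\Omega_0}$, and replace (2.3) by

$$v_t=\Delta v+\lambda v\ \text{ in }D\setminus\overline{\Omega_0},\qquad v=u\ \text{ on }\partial\Omega_0,\qquad v=\mathcal Kz\ \text{ on }\partial D,\tag{5.1}$$

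where now $z=\chi_0u+(1-\chi_0)v$. The input is still (2.4). The gain $\mathcal K$ is unchanged, and no flux measurement is needed.

**Theorem 8 (Delay Margin with Overlap).** *Let $\Omega$ be a bounded Lipschitz domain and $0<a<c$. There is $\tau_0>0$ such that, for $0\le\tau\le\tau_0$, the loop (2.1), (5.1), (2.4) has a unique solution, and*

$$\|u(t)\|_{L^2}+\|v(t)\|_{L^2}\le Ce^{-at}\big(\|u_0\|_{L^2}+\|v_0\|_{L^2}+\|\phi\|_{1/2}\big).$$

*If $\tau=0$ and $v_0=u_0$ on $\Sigma$, then $u$ is the restriction to $\Omega$ of a solution of (2.2), as in the original method.*

*Proof.* Let $\tilde u=u-v$ on $\Sigma$. The change of variables $(u,v)\mapsto(z,\tilde u)$ is boundedly invertible in $L^2$, since $u=z+(1-\chi_0)\tilde u$ and $v=z-\chi_0\tilde u$. With $j=U-y$, the system becomes the cascade

$$\tilde u_t=\Delta\tilde u+\lambda\tilde u\ \text{ in }\Sigma,\qquad \tilde u=0\ \text{ on }\partial\Omega_0,\qquad \tilde u=j\ \text{ on }\Gamma,$$

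$$z_t=\mathcal Az-[\Delta,\chi_0]\tilde u,\qquad y=z|_\Gamma .$$

If $\tau=0$ and $\tilde u(0)=0$, then $j=0$ and $\tilde u\equiv0$. This proves the last assertion.

**Step 1 (Zero jump).** For $j=0$, the choice of $\Sigma$ gives $e^{at}\tilde u\in L^\infty L^2\cap L^2H^1$. Stability of $\mathcal A$ then gives $e^{at}z\in L^\infty L^2\cap L^2L^2$. As in (2.6), the corresponding output $y_0$ satisfies $e^{at}y_0\in\mathcal H^{1/2}$. All these norms are bounded by the data.

**Step 2 (Small gain).** Let $P(s)$ be the transfer function from $j$ to $y$. For $\operatorname{Re}s\ge-a$, the lifting used in Proposition 1 and coercivity on $\Sigma$ bound the transform of $\tilde u$ in $H^1(\Sigma)$ by $C\|\hat j\|_{1/2,s}$. By (2.5), the same bound holds for $\hat z$ in $L^2(D)$.

The commutator vanishes near $\Gamma$, so $\hat z$ solves the homogeneous equation in a full neighborhood of $\Gamma$. The interior estimate gives

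$$\|P(s)f\|_{1/2,s}\le C_1\langle s\rangle^{-1}\|f\|_{1/2,s}.$$

Equation (2.4) now reads

$$\big(I+(1-e^{-s\tau})P(s)\big)\hat j=\hat\phi-(1-e^{-s\tau})\hat y_0 .$$

We have $|1-e^{-s\tau}|\le\tau|s|e^{a\tau}$. Choose $\tau_0$ with $C_1\tau_0e^{a\tau_0}\le\frac12$. The operator on the left then has a holomorphic inverse of norm at most two on $\operatorname{Re}s\ge-a$. Hence $j$ is uniquely determined, and $\|e^{at}j\|_{1/2}$ is bounded by the data.

The response of $e^{at}\tilde u$ to $j$ lies in $L^2H^1\cap H^1H^{-1}\subset C_0L^2$. The response of $e^{at}z$ is bounded in $L^2(D)$ by convolution with $e^{at}e^{t\mathcal A}$. Adding the solution of Step 1 completes the proof. ∎

## 6. Conclusions

With full Dirichlet actuation, whether domain extension tolerates a small delay is governed by the curvature of the plant boundary. Smooth domains with $\mathfrak m>0$ remain asymptotically stable, although exponential stability is lost. Smooth domains with $\mathfrak m<0$, all smooth planar domains and simple polygons are destabilized by every delay, whichever stabilizing law is used on the target domain.

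A thin overlap removes the geometric restriction. It keeps the backstepping gain and, on any bounded Lipschitz domain, preserves any decay rate below the nominal one for sufficiently small delays.

The case $\mathfrak m=0$ in dimension $d\ge3$ remains open, apart from the loss of exponential stability. It includes smooth convex bodies with flat or cylindrical pieces. We have also not treated partial actuation, or the reverse coupling in which the simulation supplies a flux.
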